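\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\large\bfseries\centering}{\thesection.}{0.5em}{}

\title{Sharp Bounds on Marginal Win Odds from Transition Hazard Ratios with Prioritized Time-to-Event Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects on prioritized composite outcomes are often specified through hazard ratios and then summarized by the win odds. We determine what the former imply about the latter when the hazards depend on the event history. If treatment multiplies every hazard by a factor between $r$ and $1$, the marginal win odds for death and one nonterminal event lies between $r$ and $(1+3r)/\{r^2(3+r)\}$. Both limits are sharp, so a treatment that lowers every hazard can lose. We obtain the sharp limits for any number of components and for unequal hazard ratios. Reversal is impossible when the control hazards are supportive, meaning that moving an event earlier never lowers the cumulative hazard of another. For supportive hazards without covariates, we find the exact worst case given the control event-free probabilities. It is the formula for independent components, with each hazard ratio replaced by the largest one of equal or lower priority. For supportive hazards and a common hazard ratio below one, prioritization never gives smaller win odds than ranking by time to first event, provided that any covariates act through a shared multiplier whose logarithm has a log-concave density. In this setting without covariates, the efficient win odds test has Pitman efficiency at least $3\varepsilon/4$ relative to the first-event log-rank test, where $\varepsilon$ is a lower bound for the probability of remaining uncensored under a mechanism common to both arms. This constant is sharp.
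\end{abstract}

\section{Introduction}

A composite endpoint usually joins death with less serious events, such as relapse or hospitalization. Win statistics respect this difference in severity by comparing a treated and a control patient on the most important event first \citep{Buyse2010,Pocock2012,Brunner2021}. At a fixed horizon they define marginal causal estimands \citep{Mao2018}, for which covariate-adjusted and doubly robust estimators are now available \citep{Zhang2026,FangLi2026}. \citet{Li2026} derived the efficient influence function of the marginal win probability for semi-competing risks with history-dependent censoring.

Disease processes, however, are usually described by transition hazards. In the simulations of \citet{Li2026}, treatment multiplies the death and relapse hazards by fixed constants, and relapse raises the hazard of death. When the log hazard ratio associated with relapse grows from $1.25$ to $2$, the reported win probability moves only from $0.5554$ to $0.5558$. This raises a question about the estimand itself. With the treatment hazard ratios held fixed, how far can dependence on the event history move the win odds, and in which direction? The answer also limits how much power a trial can lose by prioritizing its outcomes.

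Earlier work treats particular joint distributions. \citet{Oakes2016} showed that the win ratio is the reciprocal of the hazard ratio in the Lehmann model, where one joint survival function is a power of the other. Design formulas are available for copula models \citep{MaoKimMiao2022} and for independent components \citep{Barnhart2025}. \citet{Luo2015} and \citet{Mao2019} gave orderings of the two arms under which the win ratio test is consistent. To our knowledge, no sharp bounds on the win odds or on its relative efficiency have been given for unspecified history-dependent hazards.

In this article, we give four such results. The first is the sharp range of the marginal win odds when treatment lowers each hazard by at most a given factor, with arbitrary covariates and history dependence. The other three assume that, under control, moving an event earlier never lowers the cumulative hazard of another. Without covariates, we find the least favorable dependence structure for every vector of hazard ratios not exceeding one. For a common hazard ratio, and covariates acting through a shared multiplier whose logarithm has a log-concave density, we show that time to first event is the least favorable monotone ranking among those that tie only event-free patients. Finally, in these two settings we bound the efficacy of the win odds test from below, in the spirit of \citet{HodgesLehmann1956}.

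Our tools come largely from reliability theory. The representation by exponential clocks and the notion of supportive lifetimes are due to \citet{Norros1986}; see also \citet{ShakedShanthikumar1987}. The basic power inequality is that of \citet{BEM1966}, in the integral form associated with \citet{BlockSavits1976}. To handle unequal hazard ratios, we combine it with the correlation inequality of \citet{Harris1960} and apply the result one priority level at a time.

Section~2 describes the model. Section~3 gives the general range, and Section~4 treats supportive hazards. Section~5 concerns efficiency, Section~6 gives numerical values, and Section~7 discusses limitations. All proofs are in the Supplementary Material at the end of the article.

\section{Setup and Transition Hazards}

Fix a horizon $\tau$ and $k\ge2$ event types in decreasing order of priority, the first being death. Each occurs at most once. Write $T_j\in(0,\tau]\cup\{\infty\}$ for the time of event $j$, with $T_j=\infty$ if it has not occurred by $\tau$. Baseline covariates $X$ have the same distribution in the treatment arm, $a=1$, and the control arm, $a=0$.

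Let $\lambda_{aj}(u\mid t,X)$ be the hazard of event $j$ at time $u$ in arm $a$, for a patient who is alive and free of that event. It depends on the vector $t$ of event times only through the other nonterminal events that precede $u$ and their times. Hazards are measurable and, for each $X$, bounded. Put
\[
\Lambda_{aj}(u\mid t,X)=\int_0^u\lambda_{aj}(v\mid t,X)\,dv .
\]
Inequalities between hazards are understood to hold for all arguments. As a bookkeeping device, we let the nonterminal processes run on after death with the same hazards. These auxiliary times never enter a comparison.

Following \citet{Li2026}, who considers $k=2$, two independent patients are compared lexicographically on the times $T_j\wedge T_1\wedge\tau$. Finite event times are tied with probability zero. The comparison therefore agrees almost surely with that of the scores
\[
V=\min_{1\le j\le k}\{(j-1)\tau+T_j\},
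\]
larger values being better. The conventional first-event ranking uses $V^*=\min_jT_j$ instead. For independent scores $V_1$ and $V_0$ from the two arms, define
\[
p_W=P(V_1>V_0),\qquad p_L=P(V_1<V_0),\qquad
\psi=\frac{1+p_W-p_L}{2},\qquad \theta=\frac{\psi}{1-\psi}.
\]
Then $\psi$ is the marginal win probability, $\theta$ is the win odds, and $p_W/p_L$ is the win ratio. We write $P_a$ for probability in arm $a$, and put
\[
S_j=P_0(V>j\tau),\quad j=0,\ldots,k,\qquad s=S_k .
\]
Thus $S_j$ is the control probability of avoiding events $1,\ldots,j$. For $k=2$, $S_1$ and $S_2$ are overall and event-free survival at $\tau$. We assume $s<1$. A bound is called sharp if it is attained or approached within the stated class.

\section{Range of the Win Odds}

We first leave the control hazards unrestricted. Let $E_j$ and $E_j'$, $j=1,\ldots,k$, be independent standard exponential variables. Given $r_1,\ldots,r_k\in(0,1)$, define
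\[
B_m=P\Biggl\{\sum_{j=m}^k(1-r_j)\Bigl(\frac{E_j}{r_j}-E_j'\Bigr)>0\Biggr\},\qquad m=1,2 .
\]

\begin{thm}\label{thm:range}
Suppose that $r_j\lambda_{0j}\le\lambda_{1j}\le\lambda_{0j}$ for every $j$. Then, for arbitrary covariates and history dependence,
\[
1-B_2\le\psi\le B_1 .
\]
Both bounds are sharp, even among models without covariates in which $\lambda_{1j}=r_j\lambda_{0j}$.
\end{thm}

When every $r_j$ equals $r$, the bounds describe a race between Poisson processes with rates $1$ and $r$. Thus $B_1$ is the chance of winning a best-of-$(2k-1)$ series in which each game is won with probability $1/(1+r)$, and $B_2$ is the chance of winning a best-of-$(2k-3)$ series. For two components,
\begin{equation}\label{eq:two}
r\le\theta\le\frac{1+3r}{r^2(3+r)} .
\end{equation}
A treatment that lowers both hazards by 20\%, at every time and after every history, can therefore have win odds as low as $0.80$ or as high as $1.40$. For fixed $r<1$, the limits for $\psi$ tend to $0$ and $1$ as $k$ grows.

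The reversal does not require a protective nonterminal event. In the models approaching the lower limit in \eqref{eq:two}, nobody dies without first relapsing. The reversal arises because a later relapse leads to an earlier death, which suggests the condition studied next.

\section{Bounds under Supportive Hazards}

Following \citet{Norros1986}, we call the control hazards \emph{supportive} if $\Lambda_{0j}(u\mid t,X)$ is nonincreasing in each coordinate of $t$, for all $j$, $u$ and $X$. No such condition is placed on the treatment arm.

Cox models with nonnegative coefficients for the indicators of previous events are supportive. So is every Markov illness-death model in which the death hazard is at least as high after relapse as before it. Because the condition concerns cumulative hazards, it also allows transient excess risks of the form
\[
\lambda_{0j}(u\mid t)=\gamma_j(u)+\sum_{i\ne1,j}\gamma_{ij}(u-t_i)I(t_i<u),\qquad \gamma_{ij}\ge0 .
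\]

If the control hazards are supportive and $\lambda_{1j}\le\lambda_{0j}$ for all $j$, the coupling in Lemma~\ref{lem:clock} gives $\theta\ge1$. No larger constant is valid for arbitrary covariates, whatever the hazard ratios. For example, if $X$ is uniform on $(0,\tau)$ and the death hazard in each arm is a fixed positive multiple of $cI(u>X)$, then $\theta\to1$ as $c\to\infty$. The quantitative results below therefore restrict the role of $X$.

\subsection{The Least Favorable Dependence Structure}

Suppose first that there are no covariates, so that hazards are conditional on the event history alone. For $r_1,\ldots,r_k\in(0,1]$, define
\[
\bar r_j=\max_{i\ge j}r_i,\qquad
Q_0=1,\qquad Q_j=\prod_{i=1}^j\Bigl(\frac{S_i}{S_{i-1}}\Bigr)^{1+\bar r_i}.
\]

\begin{thm}\label{thm:worst}
Suppose that there are no covariates, the control hazards are supportive, and $\lambda_{1j}\le r_j\lambda_{0j}$ for every $j$. Then
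\begin{equation}\label{eq:worst}
p_W\ge\sum_{j=1}^k\frac{Q_{j-1}-Q_j}{1+\bar r_j},\qquad
p_L\le\sum_{j=1}^k\frac{\bar r_j(Q_{j-1}-Q_j)}{1+\bar r_j}.
\end{equation}
In particular, the win ratio is at least $1/\max_jr_j$. For every $r_1,\ldots,r_k$ and every $1>S_1>\cdots>S_k>0$, the two bounds are simultaneously sharp among models with $\lambda_{1j}=r_j\lambda_{0j}$. If $r_1\ge\cdots\ge r_k$, every such model whose hazards do not depend on the history attains them.
\end{thm}

The right-hand sides of \eqref{eq:worst} are the familiar expressions for independent components, evaluated at $\bar r_j$. When the treatment effect is stronger on the less serious events, the independence formula, calibrated to $S_1,\ldots,S_k$, is thus conservative for every supportive dependence structure. Otherwise it need not be. A serious event may follow a minor one so quickly that only the effect on the minor event matters, and replacing $r_j$ by $\bar r_j$ is exactly the correction this requires.

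\subsection{Comparison with Time to First Event}

We next allow covariates, or a frailty, to act through a shared multiplier:
\begin{equation}\label{eq:shared}
\lambda_{0j}(u\mid t,X)=Z\lambda_j(u\mid t),\qquad Z=Z(X)>0,
\end{equation}
where $Z$ is constant or $\log Z$ has a log-concave density. Gamma and lognormal multipliers are included. Let $\alpha$ be the integral of $\sum_j\lambda_j$ over $(0,\tau]$ along the event-free history, and let $Z'$ be an independent copy of $Z$. Under a common hazard ratio $r$, the first-event ranking has win and loss probabilities
\[
p_W^*=E\Bigl[\frac{Z'}{Z'+rZ}\bigl\{1-e^{-\alpha(Z'+rZ)}\bigr\}\Bigr],\qquad
p_L^*=E\Bigl[\frac{rZ}{Z'+rZ}\bigl\{1-e^{-\alpha(Z'+rZ)}\bigr\}\Bigr].
\]

\begin{thm}\label{thm:first}
Suppose that the control hazards are supportive, and let $0<r<1$.
\begin{enumerate}
\item[(a)] Under model \eqref{eq:shared}, if $\lambda_{1j}\le r\lambda_{0j}$ for every $j$, then $p_W\ge p_W^*$ and $p_L\le p_L^*$. The same holds if $V$ is replaced by any measurable nondecreasing function of $(T_1,\ldots,T_k)$ that is infinite exactly when no event occurs and has no other atom under control.
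\item[(b)] If $k=2$, there are no covariates, and $\lambda_{1j}=r\lambda_{0j}$, then the tie probability is $\omega=s^{1+r}$ and
\[
\frac{1-r}{1+r}(1-\omega)\le2\psi-1\le
\frac{1-r}{1+r}\Bigl\{1-\omega+\frac{2r}{(1+r)^2}(1-\omega+\omega\log\omega)\Bigr\}.
\]
Both bounds are sharp for every $r$ and $s$.
\end{enumerate}
\end{thm}

The semi-competing risk simulations of \citet{Li2026} satisfy the conditions of part~(a), with $r=e^{-0.30}$, $\alpha=1.5$, and $\log Z=1.25X$ for a truncated normal $X$. The same lower bound therefore holds for every nonnegative coefficient of relapse in the death hazard. In the setting of part~(b), prioritization multiplies the first-event win difference by a factor between $1$ and $3/2$.

\section{Asymptotic Relative Efficiency}

Consider the alternatives $\lambda_{1j}=e^{-\beta b_j}\lambda_{0j}$, with fixed $b_j\ge0$ and $\beta\downarrow0$. Treatment is assigned with constant probability $\pi\in(0,1)$. Censoring is sequentially independent in the sense of \citet{Li2026}, with a hazard $\lambda^C$ that is the same in both arms and may depend on $X$ and the event history. Put $K=T_1\wedge\tau$ and $G(u)=\exp(-\int_0^u\lambda^C)$, and assume $G(K)\ge\varepsilon>0$. The value $\varepsilon=1$ corresponds to complete follow-up.

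At $\beta=0$, let $U=P(V'<V\mid V)+P(V'=V\mid V)/2$, where $V'$ is an independent copy of $V$. Let $\zeta=U-E(U\mid X)$, and let $q(u)$ be the conditional mean of $\zeta$ given $X$ and the history before $u$. The efficient influence function in Theorem~1 of \citet{Li2026} then becomes
\begin{equation}\label{eq:eif}
\Bigl(\frac A\pi-\frac{1-A}{1-\pi}\Bigr)\phi,\qquad
\phi=\frac{R\zeta}{G(K)}+\int_0^K\frac{q(u)}{G(u)}\,dM^C(u).
\end{equation}
Here $A$ is the treatment indicator, $R$ indicates follow-up through $K$, and $M^C$ is the censoring martingale. That result is stated for two components, and we use the same expression for general $k$. Its variance is $\sigma^2=E(\phi^2)/\{\pi(1-\pi)\}$.

Define the efficacy $\mathcal E=\dot\psi^2/\sigma^2$, where $\dot\psi$ is the derivative of $\psi$ at $\beta=0$. This is the Pitman efficacy of the Wald test based on a regular estimator with influence function \eqref{eq:eif}. Let $\mathcal E^*$ be the same quantity for the first-event ranking. Without covariates, and with every $b_j=1$, the log-rank test for time to first event has efficacy $\mathcal E_{\rm LR}=\pi(1-\pi)d$, where $d$ is the probability of observing a first event by $\tau$ \citep{Schoenfeld1981}.

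\begin{thm}\label{thm:are}
In the setting of this section, suppose that the control hazards are supportive.
\begin{enumerate}
\item[(a)] If there are no covariates and $\underline b_j=\min_{i\ge j}b_i$, then
\[
\mathcal E\ge\frac{3\varepsilon\pi(1-\pi)}{4(1-s^3)}
\Biggl\{\sum_{j=1}^k\underline b_j(S_{j-1}^2-S_j^2)\Biggr\}^2 .
\]
For $\varepsilon=1$, this is sharp for every $1>S_1>\cdots>S_k>0$.
\item[(b)] Under model \eqref{eq:shared}, with every $b_j=1$, we have $\mathcal E\ge\varepsilon\mathcal E^*$.
\item[(c)] If there are no covariates and every $b_j=1$, then
\[
\frac{\mathcal E}{\mathcal E_{\rm LR}}\ge\frac{3\varepsilon(1+s)^2}{4(1+s+s^2)}\ge\frac{3\varepsilon}{4}.
\]
If also $k=2$ and $\varepsilon=1$, the sharp upper bound for each $s$ is
\[
\frac{\mathcal E}{\mathcal E_{\rm LR}}\le\frac{3\{3(1-s^2)+2s^2\log s\}^2}{16(1-s)(1-s^3)} .
\]
\end{enumerate}
The constants $\varepsilon$ in \textup{(b)} and $3\varepsilon/4$ in \textup{(c)} are sharp for every $\varepsilon\in(0,1]$.
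\end{thm}

Part~(a) gives a local power guarantee from quantities routinely specified at the design stage, with no copula or correlation parameter. The proof of part~(b) shows that, with complete follow-up, prioritization helps in two ways. The slope $\dot\psi$ is at least as large as for the first-event ranking, and the covariates explain at least as much of the rank variance. The constant $3/4$ in part~(c) is the classical efficiency of the Wilcoxon test under proportional hazards. With complete follow-up and a common hazard ratio, neither the number of components nor any supportive dependence among them makes this worst case worse.

\section{Numerical Illustration}

Table~\ref{tab:bounds} evaluates Theorems~\ref{thm:first}(b) and~\ref{thm:are}(c). If half of the control patients remain event-free, the win odds test asymptotically needs at most 4\% more patients than the first-event log-rank test, and it may need about 36\% fewer.

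\begin{table}[htbp]
\centering
\caption{Sharp limits for two components with supportive hazards, a common hazard ratio, no covariates and complete follow-up. The win odds and win ratio are evaluated at $r=0.75$.}
\label{tab:bounds}
\begin{tabular}{lcccccc}
\toprule
 & \multicolumn{2}{c}{Win odds} & \multicolumn{2}{c}{Win ratio} & \multicolumn{2}{c}{$\mathcal E/\mathcal E_{\rm LR}$}\\
$s$ & Lower & Upper & Lower & Upper & Lower & Upper\\
\midrule
0.8 & 1.097 & 1.106 & 1.333 & 1.369 & 0.996 & 1.212\\
0.5 & 1.223 & 1.284 & 1.333 & 1.430 & 0.964 & 1.553\\
0.2 & 1.310 & 1.464 & 1.333 & 1.501 & 0.871 & 1.788\\
$\to0$ & 1.333 & 1.541 & 1.333 & 1.541 & 0.750 & 1.688\\
\bottomrule
\end{tabular}
\end{table}

To illustrate Theorem~\ref{thm:worst}, take overall survival $S_1=0.8$ and event-free survival $S_2=0.5$. With hazard ratios $0.9$ for death and $0.7$ for relapse, independence gives $\theta=1.178$, and no supportive model gives less. With the two hazard ratios interchanged, independence gives $\theta=1.167$, but the sharp guarantee is only $1.080$.

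\section{Discussion}

Transition hazard ratios alone do not determine even the direction of a win odds comparison. One qualitative condition on the control arm restores the direction. With the stated restrictions on covariates, it also gives sharp guarantees for effect size and local power.

The hazard ratios used here are conditional on the event history. They differ from the marginal hazard ratios fixed in copula-based designs, and Theorem~\ref{thm:worst} should not be applied with marginal values. The comparisons with first-event tests assume a common hazard ratio. When treatment has little effect on death, Theorem~\ref{thm:are}(a) is the relevant statement. The factor $\varepsilon$ reflects a real cost of prioritization, because first events may be observed well before the deaths that decide the comparisons.

We have not found the sharp upper counterpart of Theorem~\ref{thm:worst} with all of $S_1,\ldots,S_k$ fixed. We also do not know how far log-concavity can be weakened in Theorem~\ref{thm:first}. Comparison rules with clinical margins are not covered.

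\section*{Supplementary Material}

\subsection*{S.1\quad Three Lemmas}

We work conditionally on $X$ where appropriate. Write $\mathbf E=(E_1,\ldots,E_k)$, and interpret inequalities and ratios of vectors coordinatewise.

Given cumulative hazards $\Lambda_j$ and clock values $e\in(0,\infty]^k$, let $\mathcal T(e)$ be the solution $t$ of
\[
t_j=\inf\{u\le\tau:\Lambda_j(u\mid t)\ge e_j\},\qquad j=1,\ldots,k,
\]
with $\inf\emptyset=\infty$. Since hazards depend only on the past, the solution is constructed uniquely in chronological order. The vector $\mathcal T(\mathbf E)$ has the prescribed hazards. This is the total hazard construction \citep{Norros1986,ShakedShanthikumar1987}: after each event, the unused parts of the other clocks are again independent standard exponentials. Multiplying the $j$th hazard by $r_j$ amounts to replacing $E_j$ by $E_j/r_j$. Let $\mathcal T_a$ be the map for arm $a$. The first lemma is a form of the comparison principle in those papers.

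\begin{lem}\label{lem:clock}
If the control hazards are supportive, then $\mathcal T_0$ is nondecreasing. If also $\lambda_{1j}\le r_j\lambda_{0j}$ for all $j$, then $\mathcal T_1(e)\ge\mathcal T_0(e_1/r_1,\ldots,e_k/r_k)$.
\end{lem}

\begin{proof}
Both assertions follow from this claim: if $\Lambda_{0j}(t_j'\mid t')\ge e_j$ whenever $t_j'<\infty$, then $t=\mathcal T_0(e)$ satisfies $t\le t'$.

Suppose not. Among the indices with $t_j'<t_j$, choose one for which $u=t_j'$ is smallest. Then $t_i\le t_i'$ whenever $t_i'<u$, so $t\vee t'$ and $t'$ have the same history before $u$. Hence
\[
\Lambda_{0j}(u\mid t)\ge\Lambda_{0j}(u\mid t\vee t')=\Lambda_{0j}(u\mid t')\ge e_j .
\]
This gives $t_j\le u$, a contradiction.
\end{proof}

The second lemma is the Neyman--Pearson lemma for pairwise comparisons.

\begin{lem}\label{lem:np}
Let $W_1$ and $W_0$ be independent, and let $\ell$ be the density of the law of $W_1$ with respect to that of $W_0$. If $0\le h\le1$ and $h(w,w')+h(w',w)=1$, then
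\[
2Eh(W_1,W_0)-1=\tfrac12E\bigl[\{2h(W,W')-1\}\{\ell(W)-\ell(W')\}\bigr],
\]
where $W$ and $W'$ are independent copies of $W_0$. Consequently, replacing $h$ by the comparison of the values of $\ell$, on any symmetric set of pairs, cannot decrease $Eh(W_1,W_0)$.
\end{lem}

\begin{proof}
The left side equals $E[\{2h(W,W')-1\}\ell(W)]$. Interchange $W$ and $W'$ and average the two expressions. The resulting integrand is largest when $2h-1$ is the sign of $\ell(W)-\ell(W')$.
\end{proof}

A measurable set is called increasing if its indicator is nondecreasing. Part~(a) of the next lemma is the inequality of \citet{BEM1966}, proved here for completeness.

\begin{lem}\label{lem:power}
Let $P$ be the law of finitely many independent exponential clocks. Let $P'$ be obtained by multiplying the rates of those in a set $J$ by $\kappa\in(0,1]$.
\begin{enumerate}
\item[(a)] If $J$ contains every clock and $D$ is increasing, then $P'(D)\ge P(D)^\kappa$.
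\item[(b)] If $D$ and $D'$ are increasing and $D'$ depends only on the clocks in $J$, then
\[
P'(D\cap D')\ge P(D\cap D')^\kappa P(D)^{1-\kappa}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) We show that $\int f\,dP'\ge\|f\|$ for bounded nondecreasing $f\ge0$, where the norm is that of $L^{1/\kappa}(P)$. For one clock, $\{f>u\}$ is a half-line, so $P'(f>u)=P(f>u)^\kappa$. Minkowski's inequality gives
\[
\int f\,dP'=\int_0^\infty\|I(f>u)\|\,du\ge\|f\| .
\]
For several clocks, apply this to the first coordinate. The resulting partial norm is nondecreasing in the other coordinates, so induction applies. Taking $f=I_D$ proves (a).

(b) We may assume $P(D\cap D')>0$. Fix the values $y$ of the clocks outside $J$, and let $D_y$ be the corresponding section of $D$. By (a),
\[
P'(D_y\cap D')\ge P(D_y\cap D')^\kappa\ge P(D_y\cap D')P(D')^{\kappa-1}.
\]
Integration over $y$ gives $P'(D\cap D')\ge P(D\cap D')P(D')^{\kappa-1}$. Increasing events in independent variables are nonnegatively correlated \citep{Harris1960,EPW1967}. Therefore $P(D')\le P(D\cap D')/P(D)$, and (b) follows because $\kappa-1\le0$.
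\end{proof}

\subsection*{S.2\quad Proof of Theorem~\ref{thm:range}}

\emph{Upper bound.} Put $\lambda_j''=(\lambda_{0j}-\lambda_{1j})/(1-r_j)$ and $\lambda_j'=\lambda_{0j}-\lambda_j''$. Both are nonnegative, and
\[
\lambda_{0j}=\lambda_j'+\lambda_j'',\qquad \lambda_{1j}=\lambda_j'+r_j\lambda_j'' .
\]
Apply the total hazard construction with one clock for each summand, event $j$ occurring when the first of its two clocks runs out. The score is then the same function of $(e,\xi)$ in both arms. Here $e$ contains the clocks for the $\lambda_j''$, and $\xi$ contains $X$ and the other clocks. The variable $\xi$ is independent of $e$ and has the same law in both arms. The clock $e_j$ has rate $1$ under control and rate $r_j$ under treatment. The likelihood ratio $\prod_jr_j\exp\{(1-r_j)e_j\}$ is strictly increasing in $\sum_j(1-r_j)e_j$. Lemma~\ref{lem:np} gives $\psi\le B_1$.

\emph{Lower bound.} Replace $\lambda_{11}$ by $\lambda_{01}$ in the treatment arm, keeping the clocks fixed. The nonterminal times do not change and death occurs no later, so $\psi$ does not increase. The arms now differ only in the hazards of events $2,\ldots,k$. Apply the preceding argument to the reversed comparison, with the death clock included in $\xi$. This gives $1-\psi\le B_2$.

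\emph{Sharpness.} Take $\lambda_{1j}=r_j\lambda_{0j}$ and
\[
\lambda_{0k}=\frac{c}{1-r_k},\qquad
\lambda_{0j}(u\mid t)=\frac{c\,I(t_{j+1}<u)}{1-r_j},\quad j<k .
\]
For fixed clocks and large $c$, we have $cT_1=\sum_j(1-r_j)e_j$. Hence $\psi\to B_1$ as $c\to\infty$.

For the lower bound, keep these nonterminal hazards and take
$\lambda_{01}(u\mid t)=c^2I(t_2<u,\ \tau-t_2<u)$.
For fixed clocks and large $c$, we have $T_1=\tau-T_2+e_1/c^2$. Thus $c(\tau-T_1)\to\sum_{j\ge2}(1-r_j)e_j$, and $\psi\to1-B_2$. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:worst}}

Regard $V$ as a function of the clocks through $\mathcal T_0$. It is nondecreasing by Lemma~\ref{lem:clock}. The function $H(v)=-\log P_0(V>v)$ is finite and continuous on $[0,k\tau]$. Put $\bar r_0=1$. For $m=0,\ldots,k$, let $P^{(m)}$ give clock $j$ the rate $\bar r_{j\wedge m}$, and let $\rho_m(v)=\bar r_{j\wedge m}$ for $(j-1)\tau<v\le j\tau$. We prove by induction that
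\begin{equation}\label{eq:induct}
P^{(m)}(V>v)\ge\exp\Bigl(-\int_0^v\rho_m\,dH\Bigr),\qquad 0\le v\le k\tau .
\end{equation}

For $m=0$ this is an equality. The passage from $P^{(m-1)}$ to $P^{(m)}$ multiplies the rates of clocks $m,\ldots,k$ by $\kappa=\bar r_m/\bar r_{m-1}\le1$. Write $v_0=(m-1)\tau$. For $v\le v_0$, the left side of \eqref{eq:induct} does not decrease in this passage, and the right side is unchanged.

For $v>v_0$, define
\[
D=\{e:V(e)>v_0\},\qquad D'=\{e:V(\infty,\ldots,\infty,e_m,\ldots,e_k)>v\}.
\]
On $D$, none of the first $m-1$ clocks runs out, so replacing them by $\infty$ changes no event time. Hence $\{V>v\}=D\cap D'$. Both sets are increasing, and $D'$ depends only on clocks $m,\ldots,k$. Lemma~\ref{lem:power}(b) and the induction hypothesis give
\[
-\log P^{(m)}(V>v)\le\kappa\int_0^v\rho_{m-1}\,dH+(1-\kappa)\int_0^{v_0}\rho_{m-1}\,dH=\int_0^v\rho_m\,dH .
\]
This proves \eqref{eq:induct}.

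Since $\lambda_{1j}\le\bar r_j\lambda_{0j}$, Lemma~\ref{lem:clock} gives $P_1(V>v)\ge P^{(k)}(V>v)$. Therefore
\[
p_W=\int_0^{k\tau}P_1(V>v)e^{-H(v)}\,dH(v)
\ge\int_0^{k\tau}e^{-\int_0^v(1+\rho_k)\,dH}\,dH(v)
=\sum_{j=1}^k\frac{Q_{j-1}-Q_j}{1+\bar r_j}.
\]
The tie probability is $sP_1(V>k\tau)\ge Q_k$. Subtracting these two bounds from one gives the bound for $p_L$. If $r_j=\bar r_j$, the hazards are proportional, and they do not depend on the history, then $P_1(V>v)=\exp(-\int_0^v\rho_k\,dH)$, and equality holds.

\emph{Sharpness.} Divide $(0,\tau]$ into consecutive intervals $I_1,\ldots,I_k$. For each $j$, choose $i(j)\ge j$ with $r_{i(j)}=\bar r_j$. On $I_j$, give event $i(j)$ a constant control hazard with integral $\alpha_j$. If $i(j)>j$, also give event $j$ the hazard $cI(t_{i(j)}<u)$ on $I_j$. All other hazards on $I_j$ are zero. These hazards are supportive.

A patient whose first event falls in $I_j$ never has an event of index below $j$. As $c\to\infty$, such a patient has event $j$ after a vanishing delay, so $V\to(j-1)\tau+V^*$ almost surely. The limiting score has hazard ratio $\bar r_j$ on $((j-1)\tau,j\tau]$ and gives equality in \eqref{eq:worst}.

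It remains to match the prescribed $S_j$ for finite $c$. The probability $P_0(V>j\tau)$ depends only on $c$ and $\alpha_1,\ldots,\alpha_j$. It is continuous in the $\alpha_i$ and converges locally uniformly to $\exp(-\alpha_1-\cdots-\alpha_j)$. For large $c$, the intermediate value theorem therefore lets us choose $\alpha_1,\ldots,\alpha_k$ successively so that these probabilities equal $S_j$ and $\alpha_j\to\log(S_{j-1}/S_j)>0$. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:first}}

(a) Regard $V$ as a function of the clocks for the hazards $\lambda_j$, and put $\mathcal L(b)=Ee^{-bZ}$, so that $s=\mathcal L(\alpha)$. For finite $v$, let $g_v(z)=P\{V(\mathbf E/z)>v\}$. Since $e^{-\alpha z}\le g_v(z)\le1$, there is a unique $b\in[0,\alpha]$ with $\mathcal L(b)=Eg_v(Z)=P_0(V>v)$. Define
\begin{equation}\label{eq:d}
\delta_v(z)=g_v(z)-e^{-bz},\qquad\text{so that } E\delta_v(Z)=0 .
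\end{equation}
Lemma~\ref{lem:power}(a) shows that $-z^{-1}\log g_v(z)$ is nondecreasing. Hence $\delta_v(z)\ge0$ implies $\delta_v(z')\ge0$ for all $z'<z$.

We claim that $E\delta_v(rZ)\ge0$. This is a single-crossing argument of the kind used by \citet{Lehmann1988}. The claim is immediate if $\delta_v(Z)=0$ almost surely, which covers constant $Z$. Otherwise, let $f$ be the density of $\log Z$ and put $\beta=-\log r$. Log-concavity gives
\[
f(y+\beta)f(y')\ge f(y)f(y'+\beta),\qquad y<y' .
\]
Multiply by $\delta_v^+(e^y)\delta_v^-(e^{y'})$, which vanishes unless $y<y'$, and integrate. This yields
\[
E\delta_v^+(rZ)\,E\delta_v^-(Z)\ge E\delta_v^+(Z)\,E\delta_v^-(rZ).
\]
Since $E\delta_v^+(Z)=E\delta_v^-(Z)>0$, the claim follows.

Put $\Phi(x)=\mathcal L\{r\mathcal L^{-1}(x)\}$. Lemma~\ref{lem:clock} and the claim give
\[
P_1(V>v)\ge Eg_v(rZ)\ge\Phi\{P_0(V>v)\}.
\]
For $V^*$ under the common hazard ratio $r$, both inequalities are equalities. The control score has no finite atom, so integration gives $p_W\ge\int_s^1\Phi(x)\,dx=p_W^*$. The tie probability is at least $s\mathcal L(r\alpha)=1-p_W^*-p_L^*$. Hence $p_L\le p_L^*$.

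(b) The lower bound follows from (a), and it is attained by hazards that do not depend on the history.

For the upper bound, let $\alpha_j$ be the cumulative control hazard of event $j$ at $\tau$ along the event-free history, so that $\alpha=\alpha_1+\alpha_2=-\log s$. A patient is event-free exactly when $e_1>\alpha_1$ and $e_2>\alpha_2$. This has probability $s$ under control and $s^r$ under treatment. By Lemma~\ref{lem:np}, $\psi$ does not decrease if pairs in which both patients have an event are compared by $e_1+e_2$.

In either arm, conditioning on being event-free shifts the distribution of $e_1+e_2$ by $\alpha$. Put $\Delta=(E_1+E_2)/r-(E_1'+E_2')$. By inclusion and exclusion, the probability that both patients have an event and the treated patient has the larger sum is
\[
(1+\omega)P(\Delta>0)-s^rP(\Delta>-\alpha)-sP(\Delta>\alpha).
\]
The remaining pairs contribute $s^r(1-s)+\omega/2$. Thus
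\begin{equation}\label{eq:upper}
\psi\le(1+\omega)P(\Delta>0)+s^rP(\Delta<-\alpha)-sP(\Delta>\alpha)-\omega/2 .
\end{equation}
Write $p=1/(1+r)$ and $\bar p=1-p$. From $P(E_1+E_2>x)=(1+x)e^{-x}$ we obtain, for $x\ge0$,
\[
P(\Delta>x)=e^{-rx}p^2(1+2\bar p+rx),\qquad
P(\Delta<-x)=e^{-x}\bar p^{\,2}(1+2p+x).
\]
Substitute these expressions and $\alpha=-p\log\omega$ into \eqref{eq:upper}. The result is
\[
2\psi-1\le(p-\bar p)\{(1+2p\bar p)(1-\omega)+2p\bar p\,\omega\log\omega\},
\]
which is the stated bound.

For sharpness, take the supportive hazards $\lambda_{02}(u)=cI(u\le\alpha/c)$ and $\lambda_{01}(u\mid t)=cI(t_2<u)$. For fixed clocks and large $c$, a patient with an event dies at time $(e_1+e_2)/c$. Hence equality in \eqref{eq:upper} is approached. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:are}}

We begin with the variance and the slope. The standard identity $R/G(K)=1-\int_0^KdM^C/G$ gives $\phi=\zeta-\int_0^K(\zeta-q)\,dM^C/G$. Conditionally on $X$ and the full event history, $M^C$ is a martingale. Therefore
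\begin{equation}\label{eq:var}
E(\phi^2)=E(\zeta^2)+E\int_0^K\{\zeta-q(u)\}^2\frac{\lambda^C(u)}{G(u)}\,du .
\end{equation}
The weight $I(u\le K)\lambda^C(u)/G(u)$ is predictable, and $q(u)$ is the conditional mean of $\zeta$. Replacing $q$ by zero therefore cannot decrease the last term. It follows that
\begin{equation}\label{eq:sandwich}
E(\zeta^2)\le E(\phi^2)\le E\{\zeta^2/G(K)\}\le E(\zeta^2)/\varepsilon .
\end{equation}
The same relations hold for the first-event quantities, which we mark with a star. Both $U$ and $U^*$ have density one on $(0,1-s)$ and mass $s$ at $1-s/2$. Their common variance is $(1-s^3)/12$.

Differentiating the density of the treated clocks gives
\begin{equation}\label{eq:slope}
\dot\psi=E\Bigl\{U\sum_jb_j(E_j-1)\Bigr\}.
\end{equation}
In the sharpness constructions of S.3 and S.4, the pairwise comparisons converge for almost every pair of clock vectors. By \eqref{eq:slope} and dominated convergence, the slopes converge to those of the limiting rankings.

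(a) Theorem~\ref{thm:worst} gives
\[
2\psi-1\ge\sum_j\frac{1-\bar r_j}{1+\bar r_j}(Q_{j-1}-Q_j),\qquad \bar r_j=e^{-\beta\underline b_j}.
\]
Dividing by $\beta$ and letting $\beta\downarrow0$ yields $\dot\psi\ge\frac14\sum_j\underline b_j(S_{j-1}^2-S_j^2)$. Combine this with \eqref{eq:sandwich} and $E(\zeta^2)=(1-s^3)/12$. When $\varepsilon=1$, the variance bound is an equality, and the construction in S.3 proves sharpness.

(b) Theorem~\ref{thm:first}(a) gives $\dot\psi\ge\dot\psi^*\ge0$. By \eqref{eq:sandwich}, it remains to show that $E(\zeta^2)\le E(\zeta^{*2})$.

The conditional means of $U$ and $U^*$ given $X$ are functions $\mu(Z)$ and $\mu^*(Z)$, both nonincreasing by Lemma~\ref{lem:clock}. For $0<x<1-s$, let $v(x)$ be the largest $v$ with $P_0(V\le v)=x$. With $\delta_v$ as in \eqref{eq:d},
\[
P(U>x\mid Z)-P(U^*>x\mid Z)=\delta_{v(x)}(Z).
\]
For $x\ge1-s$, the difference is zero. Hence $\mu-\mu^*=\int_0^{1-s}\delta_{v(x)}\,dx$.

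Each $\delta_v$ has mean zero, is nonnegative below some $z_0\in[0,\infty]$, and is nonpositive above it. Put $m=\mu+\mu^*$, extended to $0$ and $\infty$ by its limits. Then
\[
E\{m(Z)\delta_v(Z)\}=E[\{m(Z)-m(z_0)\}\delta_v(Z)]\ge0 .
\]
Integration over $x$ gives $E(\mu^2)\ge E(\mu^{*2})$. Since $U$ and $U^*$ have the same distribution, $E(\zeta^2)\le E(\zeta^{*2})$.

(c) The lower bound follows from (a) and $d\le1-s$. For $k=2$, differentiating the bounds in Theorem~\ref{thm:first}(b) gives
\[
0\le\dot\psi\le\{3(1-s^2)+2s^2\log s\}/8 .
\]
When $\varepsilon=1$, we have $d=1-s$ and $E(\phi^2)=(1-s^3)/12$. This proves the upper bound, and the construction in S.4 proves its sharpness.

\emph{Sharpness under censoring.} Use only events $1$ and $2$, with no covariates and no history dependence. Give event $2$ a constant hazard with integral $c$ on the first third of $(0,\tau]$. Give censoring a constant hazard with integral $-\log\varepsilon$ on the second third, and give death a constant hazard with integral $c$ on the last third. Let $c\to\infty$. Then $d\to1$ and $\dot\psi=\dot\psi^*=(1-s^2)/4\to1/4$.

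Death is independent of $T_2$ and has probability $1-e^{-c}$. When it occurs, $U$ depends on $T_1$ alone. Hence $|q|\le e^{-c}$ on the second third, and \eqref{eq:var} gives $E(\phi^2)\to1/(12\varepsilon)$. On the same interval, $\zeta^*-q^*$ vanishes except on an event of probability $e^{-c}$, so $E(\phi^{*2})\to1/12$. Therefore $\mathcal E/\mathcal E^*\to\varepsilon$ and $\mathcal E/\mathcal E_{\rm LR}\to3\varepsilon/4$. \qed

\begin{thebibliography}{99}

\bibitem[Barnhart et al.(2025)]{Barnhart2025}
Barnhart, H., Lokhnygina, Y., Matsouaka, R., and Rockhold, F. (2025).
Trial design with win statistics for multiple time-to-event endpoints with hierarchy.
\textit{Statistics in Biopharmaceutical Research}, 17.

\bibitem[Birnbaum et al.(1966)]{BEM1966}
Birnbaum, Z. W., Esary, J. D., and Marshall, A. W. (1966).
A stochastic characterization of wear-out for components and systems.
\textit{Annals of Mathematical Statistics}, 37, 816--825.

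\bibitem[Block and Savits(1976)]{BlockSavits1976}
Block, H. W. and Savits, T. H. (1976).
The IFRA closure problem.
\textit{Annals of Probability}, 4, 1030--1032.

\bibitem[Brunner et al.(2021)]{Brunner2021}
Brunner, E., Vandemeulebroecke, M., and M\"utze, T. (2021).
Win odds: an adaptation of the win ratio to include ties.
\textit{Statistics in Medicine}, 40, 3367--3384.

\bibitem[Buyse(2010)]{Buyse2010}
Buyse, M. (2010).
Generalized pairwise comparisons of prioritized outcomes in the two-sample problem.
\textit{Statistics in Medicine}, 29, 3245--3257.

\bibitem[Esary et al.(1967)]{EPW1967}
Esary, J. D., Proschan, F., and Walkup, D. W. (1967).
Association of random variables, with applications.
\textit{Annals of Mathematical Statistics}, 38, 1466--1474.

\bibitem[Fang and Li(2026)]{FangLi2026}
Fang, X. and Li, F. (2026).
Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials.
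\textit{arXiv preprint arXiv:2611.05853}.

\bibitem[Harris(1960)]{Harris1960}
Harris, T. E. (1960).
A lower bound for the critical probability in a certain percolation process.
\textit{Proceedings of the Cambridge Philosophical Society}, 56, 13--20.

\bibitem[Hodges and Lehmann(1956)]{HodgesLehmann1956}
Hodges, J. L. and Lehmann, E. L. (1956).
The efficiency of some nonparametric competitors of the $t$-test.
\textit{Annals of Mathematical Statistics}, 27, 324--335.

\bibitem[Lehmann(1988)]{Lehmann1988}
Lehmann, E. L. (1988).
Comparing location experiments.
\textit{Annals of Statistics}, 16, 521--533.

\bibitem[Li(2026)]{Li2026}
Li, Z. (2026).
Semiparametric inference for marginal win odds with censored time-to-event outcomes.
\textit{arXiv preprint arXiv:2611.14785}.

\bibitem[Luo et al.(2015)]{Luo2015}
Luo, X., Tian, H., Mohanty, S., and Tsai, W. Y. (2015).
An alternative approach to confidence interval estimation for the win ratio statistic.
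\textit{Biometrics}, 71, 139--145.

\bibitem[Mao(2018)]{Mao2018}
Mao, L. (2018).
On causal estimation using U-statistics.
\textit{Biometrika}, 105, 215--220.

\bibitem[Mao(2019)]{Mao2019}
Mao, L. (2019).
On the alternative hypotheses for the win ratio.
\textit{Biometrics}, 75, 347--351.

\bibitem[Mao et al.(2022)]{MaoKimMiao2022}
Mao, L., Kim, K., and Miao, X. (2022).
Sample size formula for general win ratio analysis.
\textit{Biometrics}, 78, 1257--1268.

\bibitem[Norros(1986)]{Norros1986}
Norros, I. (1986).
A compensator representation of multivariate life length distributions, with applications.
\textit{Scandinavian Journal of Statistics}, 13, 99--112.

\bibitem[Oakes(2016)]{Oakes2016}
Oakes, D. (2016).
On the win-ratio statistic in clinical trials with multiple types of event.
\textit{Biometrika}, 103, 742--745.

\bibitem[Pocock et al.(2012)]{Pocock2012}
Pocock, S. J., Ariti, C. A., Collier, T. J., and Wang, D. (2012).
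The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities.
\textit{European Heart Journal}, 33, 176--182.

\bibitem[Schoenfeld(1981)]{Schoenfeld1981}
Schoenfeld, D. (1981).
The asymptotic properties of nonparametric tests for comparing survival distributions.
\textit{Biometrika}, 68, 316--319.

\bibitem[Shaked and Shanthikumar(1987)]{ShakedShanthikumar1987}
Shaked, M. and Shanthikumar, J. G. (1987).
The multivariate hazard construction.
\textit{Stochastic Processes and their Applications}, 24, 241--258.

\bibitem[Zhang et al.(2026)]{Zhang2026}
Zhang, B., Thomas, L. E., Wu, Y., Du, Y., and Wang, T. (2026).
Covariate adjustment for time-restricted marginal win statistics in randomized trials: assumption-lean inference and guaranteed efficiency gain.
\textit{arXiv preprint arXiv:2611.04302}.

\end{thebibliography}
\end{document}
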